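\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long Steps Suffice: A Short Proof of\\ the DiscQuant Rounding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarantee for data-dependent rounding of neural network weights needs two ingredients: (1) a rounding that is exact on the sampled gradients and has small variance in every direction, and (2) a bound on how much of the gradient distribution the samples miss. For the main theorem of their DiscQuant paper, Chee et al.\ obtain the first from repeated calls to the Lovett--Meka algorithm, and the second from a dyadic analysis of the sample covariance in nuclear norm.

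We give a self-contained proof that needs neither tool. The first ingredient comes from a walk that fixes a coordinate at every step and is analyzed with one potential function. The second comes from one application of the AM--GM inequality. We recover the full theorem, with $2m$ rather than $16m$ weights left unrounded after $m$ samples, and with no extra logarithm at the critical decay exponent.
\end{abstract}

\section{Introduction}

Large neural networks are costly to store and run, and a standard remedy is to round their trained weights to a coarse grid. Suppose that each weight may only move to one of its two neighboring grid points. After rescaling, the weights form a point $y\in[0,1]^n$ and the possible roundings are the corners of the cube. To first order, moving from $y$ to $x$ changes the loss on an input by $\ip{g}{x-y}$, where $g$ is the gradient on that input. Given $m\ll n$ sample gradients, linear algebra finds an almost integral $x$ for which all $m$ changes vanish. The difficulty is to keep the change small on a gradient that was not sampled. Chee, Backurs, Heck, Zhang, Kulkarni, Rothvoss and Gopi~\cite{discquant} showed that this can be done.

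\begin{theorem}[Informal, \cite{discquant}]
Suppose that the gradients satisfy a fourth moment condition, and that the $k$th eigenvalue of their covariance is $O(k^{-\alpha})$ with $\alpha>1$. From $m$ samples one can efficiently round all but $O(m)$ weights so that the mean square of $\ip{g}{x-y}$ on a fresh gradient is at most $m^{-\min\{1/2,\alpha-1\}}$, up to logarithmic factors.
\end{theorem}

Their proof has two parts. The first invokes the Lovett--Meka partial coloring theorem~\cite{lm}, extracts a covariance bound from the underlying Gaussian walk, and repeats that walk, using a Chernoff bound to count the successful rounds. The second bounds the nuclear norm of the error of the sample covariance. It cuts this matrix into dyadic blocks, and treats three kinds of blocks and three ranges of $\alpha$.

We keep their two-part plan and replace each part by a direct calculation.
\begin{itemize}
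\item \textbf{Rounding without partial coloring:} Our walk picks one vector from an orthonormal basis of the allowed directions and jumps along it all the way to the boundary. Termination within $n$ steps is then automatic. Picking each direction with probability inversely proportional to the variance of its jump makes the step exactly isotropic. There is no step size, there are no phases, and no step can fail.
\item \textbf{Generalization without the nuclear norm:} The error of the sample covariance only has to be tested against one matrix, the projection $P$ that annihilates the samples. The identity $P^2=P$ bounds the resulting quantity by half of itself plus terms whose expectation can be read off. This works for every spectrum, and the decay assumption enters only in a final scalar sum.
\end{itemize}
The complete proof is in Section~\ref{sec:proof}. It uses basic linear algebra and the inequalities of Cauchy--Schwarz and Markov, and it relies on no cited result.

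\section{Related Work}

Our subject is the rounding theorem of~\cite{discquant}. We make no claim about the gradient descent heuristic that it inspired. We know of no earlier proof of the theorem other than the original one.

\subsection{Quantization}
George and Saab~\cite{gs} prove generalization bounds for the OPTQ (or GPTQ) algorithm. They work on an unbounded grid, where a weight need not move to a neighboring point. Sao et al.~\cite{sao} round to neighboring points by a deterministic null space walk, and bound the error of the product with a known matrix.

\subsection{Rounding and Discrepancy Theory}
Moving in a null space until a coordinate becomes integral is classical, and underlies the theorem of Beck and Fiala~\cite{bf}. The mean-zero jump to one of the two ends of the feasible segment is the step of the cube method of Deville and Till\'e~\cite{dt}, which leaves the choice of direction open. The Gram--Schmidt walk~\cite{bdgl} uses the same jump. The idea of moving isotropically within the current face comes from Lovett and Meka~\cite{lm}, who take small Gaussian steps. Bansal~\cite{bansal} obtains Bernstein-type concentration, which is more than we need, from small steps computed by semidefinite programming. The quantity $\sum_j x_j(1-x_j)$ is a standard measure of progress for such walks. What we add is the rule for choosing the direction, which makes long jumps isotropic, and its analysis by a logarithmic potential.

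\subsection{Subspace Learning}
The variance missed by the span of the samples is a special case of the reconstruction error of PCA. Rudi, Canas and Rosasco~\cite{rcr} bound it for bounded distributions using operator concentration. Rei\ss{} and Wahl~\cite{rw} treat sub-Gaussian distributions, for which they obtain better rates than ours when the decay is fast. Their Proposition~2.2 is the closest precedent for our second step: it bounds the excess risk in terms of itself, using a spectral gap. Their Proposition~2.5 groups the entries of the error matrix by their smaller index, as we do. Our argument needs only fourth moments and no gap. The entrywise estimate~\eqref{eq:var} below is Claim~I of~\cite{discquant}, and we include its one-line proof.

\section{Connections to Subspace Learning}

Let $\cD$ be a distribution on $\R^n$. As in~\cite{discquant}, its covariance is the uncentered matrix $\Sigma=\E_{g\sim\cD}[gg^T]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. For $\beta\ge1$, the distribution is \emph{$\beta$-reasonable} if
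\[
\E_{g\sim\cD}[\ip{g}{\theta}^4]\le\beta\,\E_{g\sim\cD}[\ip{g}{\theta}^2]^2\qquad\text{for all }\theta\in\R^n.
\]
We write $\fr(x)=\{j:0<x_j<1\}$, and $\ip{A}{B}=\sum_{i,j}A_{ij}B_{ij}$ for matrices. Recall that $\ip{A}{B}\ge0$ when $A,B\succeq0$. Given $g_1,\dots,g_m$, let $P$ be the orthogonal projection onto $\{g_1,\dots,g_m\}^\perp$.

The error that we want to control is
\[
\E_{g\sim\cD}[\ip{g}{x-y}^2]=(x-y)^T\Sigma(x-y)=\ip{\Sigma}{(x-y)(x-y)^T}.
\]
So it is enough to answer two questions.

\begin{question}\label{q:round}
Can we sample an almost integral $x$ for which $\E[(x-y)(x-y)^T]$ is at most a small multiple of $P$?
\end{question}

\begin{question}\label{q:span}
How large is $\ip{\Sigma}{P}$, the mean squared distance from a fresh gradient to the span of the samples?
\end{question}

The first question does not involve the distribution, and the second does not involve the cube. The answers combine to give the following statement.

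\begin{theorem}\label{thm:main}
Let $1\le m\le n/2$, and let $\cD$ be $\beta$-reasonable with unknown covariance $\Sigma$. From $y\in[0,1]^n$ and independent samples $g_1,\dots,g_m\sim\cD$, a randomized polynomial time algorithm computes $x\in[0,1]^n$ with the following properties.
\begin{enumerate}
\item[(i)] Always $|\fr(x)|\le2m$.
\item[(ii)] Over the samples and the choices of the algorithm,
\[
\E[(x-y)^T\Sigma(x-y)]\le6\beta\,\ln\Big(\frac nm\Big)\sum_{k=1}^n\lambda_k\min\Big\{\frac km,1\Big\}.
\]
\item[(iii)] Suppose that $\lambda_k\le Lk^{-\alpha}$ for all $k$, where $\alpha>1$, and put $\gamma=\min\{1/2,\alpha-1\}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
(x-y)^T\Sigma(x-y)\le\frac{12\beta L}{\gamma\delta}\,m^{-\gamma}\ln\Big(\frac nm\Big).
\]
\end{enumerate}
\end{theorem}

This contains both formal versions of the main theorem of~\cite{discquant}, which assume $m\le n/16$. (We use the numbering of the arXiv version.) Their Theorem~3.3 has error $O_{\alpha,\beta}(\lambda_1m^{-\gamma}\log^2n)$ with high probability, and follows by taking $L=\lambda_1$ and $\delta=1/(100\ln n)$. Their Theorem~B.2 has $16m$ fractional coordinates and error $O_{\alpha,\beta}(m^{-\gamma}\log(n/m))$ with probability $0.99$, with one more factor of $\log n$ when $\alpha=3/2$. It follows by taking $L=1$ and $\delta=0.01$.

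\section{Long-Step Rounding: Algorithm}

The algorithm sees only $y$ and the samples. It does not need $\Sigma$, $\alpha$ or $\beta$.

\begin{center}
\fbox{\begin{minipage}{13.5cm}
\textsc{Long-Step Rounding Algorithm}\vspace{2mm}\hrule\vspace{2mm}
\textbf{Input:} $y\in[0,1]^n$ and $g_1,\dots,g_m\in\R^n$\\
\textbf{Output:} $x\in[0,1]^n$ with at most $2m$ fractional coordinates
\begin{enumerate}
\item[(1)] Set $x:=y$.
\item[(2)] WHILE $|\fr(x)|>2m$ DO
\begin{enumerate}
\item[(3)] Compute an orthonormal basis $u_1,\dots,u_d$ of
\[
W:=\{u\in\{g_1,\dots,g_m\}^\perp:\ u\text{ is supported on }\fr(x)\}.
\]
\item[(4)] For each $i$, let $[-a_i,b_i]:=\{s\in\R:x+su_i\in[0,1]^n\}$.
\item[(5)] Pick $i$ with probability $\frac{\tau}{a_ib_i}$, where $\tau:=\big(\sum_{j=1}^d\frac1{a_jb_j}\big)^{-1}$.
\item[(6)] Replace $x$ by $x+b_iu_i$ with probability $\frac{a_i}{a_i+b_i}$, and by $x-a_iu_i$ otherwise.
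\end{enumerate}
\item[(7)] Return $x$.
\end{enumerate}
\end{minipage}}
\end{center}

An iteration takes $O(n^3)$ operations on real numbers, by Gaussian elimination and Gram--Schmidt.\footnote{For rational input the bit lengths also stay polynomial. Use a rational orthogonal basis $v_1,\dots,v_d$, computed from the samples and the set $\fr(x)$ alone. Measure $a_i,b_i$ along $v_i$, and pick $i$ with probability proportional to $1/(a_ib_i\|v_i\|^2)$. This is the same walk. A step along $v$ that fixes coordinate $j$ at $c\in\{0,1\}$ applies the affine map $x\mapsto x+(c-x_j)v/v(j)$. Its coefficients have bit length polynomial in that of the input, and at most $n$ such maps are composed.}

\section{Rounding Weights via Long Steps}\label{sec:proof}

\subsection{The long-step walk (Question~\ref{q:round})}

\begin{theorem}\label{thm:walk}
Fix $y\in[0,1]^n$ and any $g_1,\dots,g_m\in\R^n$ with $1\le m\le n/2$. The algorithm stops within $n$ iterations at a point $x\in[0,1]^n$ with $|\fr(x)|\le2m$, and
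\[
\E[(x-y)(x-y)^T]\preceq\ln(n/m)\,P.
\]
\end{theorem}

\begin{proof}
Consider an iteration with $k=|\fr(x)|>2m$. Then $d\ge k-m>k/2$. Each $u_i$ is nonzero and supported on $\fr(x)$, so $0<a_i,b_i<\infty$. Either move in (6) keeps $x$ in the cube, leaves the integral coordinates alone, and makes at least one more coordinate integral. Hence there are at most $n$ iterations.

Let $x^{(t)}$ be the point after $t$ iterations, let $\Delta_t=x^{(t+1)}-x^{(t)}$, and let $\tau_t$ be the value of $\tau$ used for this step. Once the algorithm has stopped, keep $x^{(t)}$ constant and put $\tau_t=0$. Write $\E_t$ for expectation conditioned on the first $t$ iterations.

\medskip\noindent\textbf{Claim I.} \emph{$\E_t[\Delta_t]=0$ and $\E_t[\Delta_t\Delta_t^T]\preceq\tau_tP$.}

\noindent\textbf{Proof of Claim I.} We may assume that the algorithm has not stopped. Given $i$, the signed length of the jump has mean $0$ and second moment $(a_ib_i^2+b_ia_i^2)/(a_i+b_i)=a_ib_i$. So $\E_t[\Delta_t]=0$ and
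\begin{equation}\label{eq:iso}
\E_t[\Delta_t\Delta_t^T]=\sum_{i=1}^d\frac{\tau_t}{a_ib_i}\cdot a_ib_i\,u_iu_i^T=\tau_t\sum_{i=1}^du_iu_i^T.
\end{equation}
The last sum is the orthogonal projection onto $W$, which is a subspace of the range of $P$.\hfill$\diamond$

\medskip\noindent\textbf{Claim II.} \emph{$\E[\sum_{t<n}\tau_t]\le\ln(n/m)$.}

\noindent\textbf{Proof of Claim II.} Define
\[
\Phi_t=\frac m2+\sum_{j=1}^nx^{(t)}_j\big(1-x^{(t)}_j\big),\qquad\text{so that}\qquad\frac m2\le\Phi_t\le\frac m2+\frac n4\le\frac n2.
\]
If $x^{(t)}$ has $k>2m$ fractional coordinates, then $\Phi_t\le m/2+k/4<k/2<d$. Using $\E_t[\Delta_t]=0$ and the trace of~\eqref{eq:iso}, we get
\[
\E_t[\Phi_{t+1}]=\Phi_t-\E_t[\|\Delta_t\|_2^2]=\Phi_t-\tau_td\le(1-\tau_t)\Phi_t.
\]
Since $\ln z\le z-1$, it follows that $\E_t[\ln(\Phi_{t+1}/\Phi_t)]\le-\tau_t$. This also holds after the algorithm has stopped. Summing over $t<n$ gives $\E[\sum_{t<n}\tau_t]\le\E[\ln(\Phi_0/\Phi_n)]\le\ln(n/m)$.\hfill$\diamond$

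\medskip
Now $x-y=\sum_{t<n}\Delta_t$, and $\E[\Delta_s\Delta_t^T]=0$ for $s<t$ because $\E_t[\Delta_t]=0$. By the two claims,
\[
\E[(x-y)(x-y)^T]=\sum_{t<n}\E[\Delta_t\Delta_t^T]\preceq\E\Big[\sum_{t<n}\tau_t\Big]P\preceq\ln(n/m)\,P.\qedhere
\]
\end{proof}

\subsection{The main result}

The other ingredient is the following bound, which is proved in Section~\ref{sec:span}.

\begin{proposition}\label{prop:span}
If $g_1,\dots,g_m$ are independent samples from a $\beta$-reasonable distribution with covariance $\Sigma$, then
\[
\E[\ip{\Sigma}{P}]\le6\beta\sum_{k=1}^n\lambda_k\min\Big\{\frac km,1\Big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm on the samples. Theorem~\ref{thm:walk} gives (i) and the running time. As $\Sigma\succeq0$, it also gives
\[
\E[(x-y)^T\Sigma(x-y)\mid g_1,\dots,g_m]\le\ln(n/m)\,\ip{\Sigma}{P},
\]
and (ii) follows from Proposition~\ref{prop:span}. In the setting of (iii) we have $\lambda_k\le Lk^{-1-\gamma}$, so
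\[
\sum_{k=1}^n\lambda_k\min\Big\{\frac km,1\Big\}\le\frac Lm\int_0^mz^{-\gamma}\,dz+L\int_m^\infty z^{-1-\gamma}\,dz=\frac{Lm^{-\gamma}}{\gamma(1-\gamma)}\le\frac{2L}{\gamma}m^{-\gamma}.
\]
Now (iii) follows from (ii) by Markov's inequality.
\end{proof}

\subsection{Analyzing the span of the samples (Question~\ref{q:span})}\label{sec:span}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
The statement is unaffected by rotations, so take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $S=\frac1m\sum_{\ell=1}^mg_\ell g_\ell^T$ and $Z=\Sigma-S$. With $h\sim\cD$, independence, Cauchy--Schwarz and $\beta$-reasonableness give
\begin{equation}\label{eq:var}
\E[Z_{ij}^2]=\frac{\operatorname{Var}[h_ih_j]}{m}\le\frac{\E[h_i^4]^{1/2}\,\E[h_j^4]^{1/2}}{m}\le\frac{\beta\lambda_i\lambda_j}{m}.
\end{equation}
Let $R=\ip{\Sigma}{P}=\sum_i\lambda_iP_{ii}$. Since $PS=0$, we also have
\[
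R=\sum_{i,j}P_{ij}Z_{ij}.
\]
We split this sum at $r=\min\{m,\operatorname{rank}\Sigma\}$. Note that $\lambda_i>0$ for $i\le r$, and that $\sum_{i>r}\lambda_i=\sum_{i>m}\lambda_i$.

The terms with $i,j>r$ add up to
\[
\sum_{i>r}\lambda_iP_{ii}-\sum_{i,j>r}P_{ij}S_{ij}\le\sum_{i>m}\lambda_i,
\]
because $P_{ii}\le1$ and principal submatrices of $P$ and $S$ are positive semidefinite. By symmetry and AM--GM, the other terms add up to at most
\[
\sum_{i\le r}\sum_{j\ge i}2|P_{ij}Z_{ij}|
\le\sum_{i\le r}\sum_{j\ge i}\Big(\frac{\lambda_i}{2}P_{ij}^2+\frac{2}{\lambda_i}Z_{ij}^2\Big)
\le\frac R2+2\sum_{i\le r}\sum_{j\ge i}\frac{Z_{ij}^2}{\lambda_i},
\]
where the last step uses $\sum_jP_{ij}^2=(P^2)_{ii}=P_{ii}$. Add the two bounds, move $R/2$ to the left, and take expectations using~\eqref{eq:var}:
\[
\E[R]\le2\sum_{j>m}\lambda_j+\frac{4\beta}{m}\sum_{i\le r}\sum_{j\ge i}\lambda_j
\le(2+4\beta)\sum_{j=1}^n\lambda_j\min\Big\{\frac jm,1\Big\}.
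\]
Here each $j$ occurs at most $\min\{j,m\}$ times in the double sum. Since $\beta\ge1$, this proves the proposition.
\end{proof}

\end{document}
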